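# Lower bounds for bootstrapped apprenticeship learning with one example

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing a reward function when the expert's policy is known in only part of the state space. Boularias and Chaib-draa formulated this task as the minimization of a bootstrapped maximum margin loss. Fix a number $k\ge2$ of features, and consider problems with horizon $H$, $n$ states and $N$ state–action pairs. Up to a polynomial factor, we find a global minimum in time $N^{(k-1)H}$, and in time $(4n)^{(k-1)\lceil\log_2H\rceil}$ when the dynamics and the expert are deterministic. Under the strong exponential time hypothesis, both exponents are asymptotically optimal as $H$ grows. The lower bounds need only one demonstrated action. They apply to finding a local minimum, and to finding any nonzero reward that makes this action optimal. Without a bound on the horizon, two features make the problem NP-hard. In the deterministic case it is solvable in quasi-polynomial time, and the exponential time hypothesis rules out time $n^{o(\log n)}$. For methods that only query a planner, such as the subgradient method, we also give unconditional lower bounds.

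*Keywords:* Inverse reinforcement learning; Bootstrapping; Parametric shortest paths; Fine-grained complexity

## 1. Introduction

Teaching a robot by demonstration is attractive because examples are easier to give than reward functions. Apprenticeship learning [1] assumes that the reward is linear in a few known features, and infers the weights from the expert's behavior. When the expert's whole policy is known, consistent weights can be found by linear programming [16]. When its feature expectations are known, maximum margin planning (MMP) finds weights by convex optimization [19].

A few examples provide neither. Boularias and Chaib-draa [4] therefore replaced the value of the expert by the value of the best policy that agrees with the examples. The resulting loss is not convex, but one subgradient costs only two calls to a planner. They bounded its number of local minima by the number of ways to complete the expert's policy. They also showed that every local minimum of the unregularized loss is zero when each state–action pair has its own feature.

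This leaves open the total cost of the search. One may hope that it is small when there are few features, when there are no spurious local minima, or when the dynamics is deterministic. We show that the cost is superpolynomial even under all three conditions together, assuming the exponential time hypothesis (ETH). Under its strong version (SETH), we determine the exponent for bounded horizons. Table 1 summarizes the results.

**Table 1.** Running times for a fixed $k\ge2$, with $d=k-1$ and polynomial factors omitted. The SETH bounds hold for every $\varepsilon>0$ and all large enough $H$. "Deterministic" refers to both the dynamics and the expert.

| Setting | Global minimum | Not achievable, even for a local minimum |
|---|---|---|
| Stochastic, horizon $H$ | $N^{dH}$ | $N^{(1-\varepsilon)dH}$ (SETH) |
| Deterministic, horizon $H$ | $(4n)^{d\lceil\log_2H\rceil}$ | $n^{(1-\varepsilon)d\log_2H}$ (SETH) |
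| Stochastic, $k=2$ | exponential | polynomial (unless P = NP) |
| Deterministic, $k=2$ | $n^{O(\log n)}$ | $n^{o(\log n)}$ (ETH) |

The closest earlier work comes from combinatorial optimization. Inferring edge weights from part of a shortest path is NP-hard when every edge has its own unknown weight [11]. With a single parameter, it is NP-hard to decide whether an arc is ever used by a parametric minimum-cost flow [6]. Our NP-hardness result is similar in spirit.

For shortest paths with one parameter, Gusfield [8] bounded the number of linear pieces of the optimal value by $n^{O(\log n)}$. Carstensen [5] and Mulmuley and Shah [14] gave examples with $n^{\Omega(\log n)}$ pieces; see also [3,7]. Listing the pieces yields quasi-polynomial algorithms [17], but a large number of pieces does not by itself exclude a faster search. To our knowledge, no superpolynomial time lower bound was known for deterministic dynamics and a fixed number of weights. We obtain one by making each digit of the parameter readable from one layer of an optimal path, and testing a Boolean formula on these digits with one demonstrated action.

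Sections 2 and 3 define the problem. Section 4 constructs decision processes that store a word in the reward weights. Section 5 derives the lower bounds, and Section 6 gives the matching algorithms. We end with the limits of these results.

## 2. Background

A Markov decision process (MDP) has states $\mathcal S$, actions $\mathcal A$, known transition probabilities $T$, an initial distribution $\alpha$, and a fixed rational discount factor $\gamma\in(0,1)$. The reward is $w^Tf(s,a)$, where $f(s,a)\in\mathbb Q^k$ is known and $w\in\mathbb R^k$ is not. We denote by $\mathcal G$ the set of discounted occupancy measures and by $F$ the feature matrix. A policy $\pi$ with occupancy $\mu_\pi$ has feature expectation $\nu_\pi=F\mu_\pi$ and value $w^T\nu_\pi$.

We write $n=|\mathcal S|$, $N=|\mathcal S||\mathcal A|$, $d=k-1$, and $I$ for the bit length of the input. An MDP has *horizon $H$* if, from every state, every trajectory enters an absorbing state with zero features within $H$ steps.

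In our constructions, all routes from the start to a given nonterminal state have the same length $h$. We describe undiscounted rewards, and divide the features of that state by $\gamma^h$ to obtain the discounted model. We pad action sets to a common size by duplicating actions.

ETH states that 3-SAT on $v$ variables cannot be solved in time $2^{o(v)}$. SETH states that for every $\varepsilon>0$ there is a clause width for which SAT cannot be solved in time $O(2^{(1-\varepsilon)v})$ [9].

## 3. Bootstrapped maximum margin planning

### 3.1. The loss function

Let $\mathcal S^E$ be the set of demonstrated states. Let $\mathcal G_E\subseteq\mathcal G$ contain the occupancies of the policies that agree with the expert $\pi^E$ on $\mathcal S^E$. The deviation cost is $l(s,a)=1-\pi^E(s,a)$ on $\mathcal S^E$, and zero elsewhere. Define

$$V_l(w)=\max_{\mu\in\mathcal G}(w^TF+l)\mu,\qquad V_E(w)=\max_{\mu\in\mathcal G_E}w^TF\mu .$$

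The bootstrapped loss, Eq. (17) of [4], is

$$c(w)=\big(V_l(w)-V_E(w)\big)^q+\frac\lambda2\|w\|_2^2. \tag{1}$$

All our results hold for any fixed $q\in\{1,2\}$ and rational $\lambda\ge0$.

### 3.2. Instances with one example

In a *one-example instance*, the process starts at a state $s_0$ that it never revisits, and the demonstration is a single pair $(s_0,a^E)$. Let $Q_w$ be the optimal action-value function. The margin of the example is

$$L(w)=Q_w(s_0,a^E)-\max_{a\ne a^E}Q_w(s_0,a).$$

It satisfies $L(sw)=sL(w)$ for $s\ge0$, and the loss becomes

$$c(w)=\max\{0,1-L(w)\}^q+\frac\lambda2\|w\|_2^2. \tag{2}$$

An *explanation* is a vector $w\ne0$ with $L(w)\ge0$, that is, nonzero weights under which the demonstrated action is optimal. We call an instance *benign* if:

1. $L(w)>0$ for some $w$;
2. every local minimizer $w$ of $c$ has $L(w)>0$;
3. when $\lambda=0$, every local minimizer has loss zero.

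The first condition is the usual assumption of an optimal expert. The third is the conclusion of Theorem 6 of [4]. On a benign instance every local minimizer is an explanation, so it suffices to prove lower bounds for finding explanations.

## 4. Storing a word in the reward weights

### 4.1. Registers

A *register* with base $B\ge2$ and $D$ digits is an acyclic MDP in which every deterministic policy $\pi$ has a word $x(\pi)\in\{0,\dots,B-1\}^D$, with two properties.

- **(R1)** For any nonempty sets $X_1,\dots,X_D$ of digits, the restriction $x(\pi)\in X_1\times\dots\times X_D$ can be imposed by deleting actions.
- **(R2)** For every word $x$ there are weights $w_x$ at which every optimal deterministic policy has word $x$.

We first use two features, with weights $(1,\theta)$. A reward that is affine in $\theta$ then defines a feature vector. Put $\beta=4B$, and for a word $x$ let

$$z_j=\sum_{i=1}^jx_i\beta^{-i},\qquad \theta_x=z_D,\qquad y_j=\beta^j(\theta_x-z_{j-1}).$$

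Then $z_0=0$, $0\le z_j<1$, and $x_j\le y_j\le x_j+1/4$. Completing the square shows that, for $y\in[x_j,x_j+3/8]$ and every integer $r\ne x_j$,

$$\Big(x_jy-\frac{x_j^2}2\Big)-\Big(ry-\frac{r^2}2\Big)\ge\frac18. \tag{3}$$

Thus one maximization over $r$ extracts the digit $x_j$, provided that the product $rz_{j-1}$ is available. The two constructions below supply this product in different ways.

### 4.2. Stochastic dynamics

A transition probability can multiply a difference of values by $r$. The resulting construction is related to the folding of deep networks [13] and to the two-state counters of [2].

**Lemma 1.** *There is a register with two features, horizon $D$, $2D$ nonterminal states and $B$ actions. Its numbers have $O(D\log B)$ bits.*

**Proof.** The states are $(j,s)$ with $1\le j\le D$ and $s\in\{0,1\}$. Both $(0,0)$ and $(0,1)$ denote the terminal state, and the process starts at $(D,0)$. Put $\kappa_j=(8(B+1))^{-j}$ and $\omega_j=\kappa_{j-1}/(B+1)$.

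Action $r\in\{0,\dots,B-1\}$ at $(j,s)$ has reward

$$\omega_j\Big[r\theta-\beta^{-j}\Big(\frac{r^2}2-\frac{sr}8\Big)\Big].$$

It leads to $(j-1,0)$ with probability $(r+1-s/8)/(B+1)$, and to $(j-1,1)$ otherwise. The $j$th digit of a policy is its action at $(j,0)$, which gives (R1).

Fix $\theta=\theta_x$. We show by induction that the optimal values satisfy $V(j,1)-V(j,0)=\kappa_jz_j$. This holds for $j=0$. If it holds for $j-1$, then action $r$ at $(j,s)$ has value

$$V(j-1,1)-\omega_j\Big(1-\frac s8\Big)z_{j-1}+\omega_j\beta^{-j}\Big[r\Big(y_j+\frac s8\Big)-\frac{r^2}2\Big].$$

By Eq. (3), the unique best action is $r=x_j$ for both values of $s$. Therefore

$$V(j,1)-V(j,0)=\frac{\omega_j}{8}\big(z_{j-1}+\beta^{-j}x_j\big)=\kappa_jz_j.$$

Every policy reaches every state $(j,0)$ with positive probability, so an optimal policy must choose $x_j$ there. This gives (R2). □

### 4.3. Deterministic dynamics

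Without randomness, the multiplier has to be carried in the state. We adapt the recursion of Mulmuley and Shah [14]. As presented in [7], it uses three smaller copies per level. We use two, which is what makes the base of the logarithm in our lower bound match the algorithm.

**Lemma 2.** *There is a deterministic register with two features, horizon $2^D-1$, at most $4^DB$ nonterminal states and $B$ actions. Its numbers have $O(D^2\log B)$ bits.*

**Proof.** A *shift graph* has layers of vertices labelled by nonnegative integers. For each $r\in\{0,\dots,B-1\}$, an edge joins vertex $u$ to vertex $u+r$ of the next layer. A path is determined by its entry vertex and its sequence of shifts.

For a word $x$, define the *canonical* sequences by $\tau_0=()$ and $\tau_j=(\tau_{j-1},x_j,\tau_{j-1})$. The length of $\tau_j$ is $2^j-1$. Put $W=2^DB$.

For $0\le j\le D$ and integers $a$ and $\Gamma\ge1$, we construct a shift graph $G_j(a,\Gamma)$ with $2^j-1$ layers of edges. Its rewards are affine in $\theta$ and do not depend on $x$. For every word $x$, at $\theta=\theta_x$, and for every entry $0\le u\le W-(2^j-1)(B-1)$, it will satisfy:

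- **(A)** the canonical path earns $a\,u\,z_j$ plus a term independent of $u$;
- **(B)** every other path earns at least $\Gamma$ less.

The empty graph works for $j=0$. For $j\ge1$, put $K=8(\beta^j\Gamma+|a|WB)$ and concatenate three parts:

1. the graph $G_{j-1}\big(a+K,\ \Gamma+(|a|+K)W\big)$;
2. one layer in which shift $r$ from vertex $u'$ earns $K(r\theta-\beta^{-j}r^2/2)+a\beta^{-j}u'r$;
3. the graph $G_{j-1}(-K,\Gamma)$.

The bound on $u$ keeps all vertices in $[0,W]$, and lets the induction hypothesis apply to parts 1 and 3.

Suppose that a path leaves part 1 at $u'$, takes shift $r$, and is canonical in part 3. By (A), part 3 contributes $-K(u'+r)z_{j-1}$ plus a constant. Up to this constant, parts 2 and 3 together earn

$$\psi(u',r)=-Ku'z_{j-1}+a\beta^{-j}u'r+K\beta^{-j}\Big(ry_j-\frac{r^2}2\Big).$$

By Eq. (3), every $r\ne x_j$ satisfies

$$\psi(u',x_j)-\psi(u',r)\ge\beta^{-j}\big(K/8-|a|WB\big)=\Gamma .$$

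A noncanonical path in part 3 also loses at least $\Gamma$. So the best continuation from any $u'$ is canonical, and all others lose at least $\Gamma$.

The function $\psi(u',x_j)$ is affine in $u'$, with slope $a\beta^{-j}x_j-Kz_{j-1}$. This slope has absolute value at most $|a|+K$. A noncanonical path in part 1 can therefore gain at most $(|a|+K)W$ by changing $u'$, while it loses at least $\Gamma+(|a|+K)W$ within part 1. This proves (B).

On the canonical path, $u'-u$ is independent of $u$. The coefficient of $u$ in the total reward is thus

$$(a+K)z_{j-1}+a\beta^{-j}x_j-Kz_{j-1}=az_j,$$

which proves (A).

The register is the part of $G_D(0,1)$ reachable from entry $0$, with the last layer of vertices merged into the terminal state. The $j$th digit of a policy is the shift taken by its path at step $2^{j-1}$. This gives (R1). The sequence $\tau_D$ has $x_j$ in that position, so (B) gives (R2).

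There are fewer than $2^D$ nonterminal layers, each with at most $W$ vertices. Each level of the recursion multiplies $\max(|a|,\Gamma)$ by at most $\beta^{O(D)}$, which gives the bit bound. □

### 4.4. Several features

For $k=d+1$ features, write $w=(w_0,w_1,\dots,w_d)$. Take $d$ copies of a register, and let copy $i$ use $(w_0,w_i)$ in place of $(1,\theta)$. In the stochastic case, enter a uniformly random copy. In the deterministic case, traverse the copies in sequence.

The value is the average or the sum of the values of the copies, so the result is a register with $dD$ digits. Its horizon is $D$ in the stochastic case and $d(2^D-1)$ in the deterministic case.

## 5. Lower bounds

### 5.1. From a formula to a demonstration

Let $R$ be a register with base $B=2^b$. Let $\varphi$ be a CNF formula whose variables are among the bits of the word. Assume that it has $m\ge1$ clauses, none of them tautological.

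Falsifying a clause restricts each digit separately. By (R1), for each clause $j$ there is a copy $R_j$ of $R$ that allows exactly the words falsifying that clause. Write $V_R$ and $V_{R_j}$ for the optimal values. For a deterministic policy $\pi$ of $R$, put

$$U(w)=\max_jV_{R_j}(w),\qquad g_\pi(w)=w^T\nu_\pi-U(w).$$

The maximum of $g_\pi$ over $\|w\|_\infty\le1$ is the value of a linear program, obtained from the Bellman inequalities of the $R_j$. Its size is polynomial in the sizes of $R$ and $\varphi$, uniformly in $\pi$. A positive optimum of a rational linear program is at least inverse-exponential in a polynomial of its size [20]. We can therefore choose $\delta>0$, with polynomially many bits and depending only on those sizes, such that for every $\pi$,

$$g_\pi(w)>0\text{ for some }w\quad\Longrightarrow\quad g_\pi(w')>\delta\|w'\|_\infty\text{ for some }w'. \tag{4}$$

We now build a one-example instance. At $s_0$, all features are zero and the demonstrated action enters $R$. Every other action leads to a selector state. The selector has an action for each clause $j$, coordinate $i$ and sign $\sigma$, which earns $\sigma\delta w_i$ and enters $R_j$. The horizon increases by two, and

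$$L(w)=V_R(w)-U(w)-\delta\|w\|_\infty=\max_\pi\big(g_\pi(w)-\delta\|w\|_\infty\big). \tag{5}$$

**Lemma 3.** *(i) If $w$ is an explanation, then the word of every deterministic policy of $R$ that is optimal for $w$ satisfies $\varphi$. (ii) If $\varphi$ is satisfiable, then the instance is benign.*

**Proof.** (i) An explanation satisfies $V_R(w)>U(w)$. A policy whose word falsifies a clause has value at most $U(w)$, so it is not optimal.

(ii) Let $x$ satisfy $\varphi$, and let $\pi$ be optimal at $w_x$. By (R2), every policy with a falsifying word is strictly suboptimal there, so $g_\pi(w_x)>0$. Eqs. (4) and (5) give a vector $w^*$ with $L(w^*)>0$.

Next, we show that a point $w$ with $L(w)\le0$ is not a local minimizer.

- If $w=0$, then $c(sw^*)=(1-sL(w^*))^q+O(s^2)<c(0)$ for small $s>0$.
- If $w\ne0$, and $L(w)<0$ or $\lambda>0$, then shrinking $w$ strictly decreases Eq. (2).
- If $w\ne0$, $L(w)=0$ and $\lambda=0$, let $\pi$ be optimal at $w$ and put $h=g_\pi-\delta\|\cdot\|_\infty$. Then $h(w)=0$ and $g_\pi(w)>0$, so Eq. (4) gives $w'$ with $h(w')>0$. The function $h$ is concave and positively homogeneous. Hence $L(w+sw')\ge h(w)+sh(w')>0$ for all $s>0$, and the loss decreases.

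Finally, if $\lambda=0$ and $0<L(w)<1$, enlarging $w$ decreases the loss. So for $\lambda=0$, every local minimizer has $L(w)\ge1$ and loss zero. □

The use of homogeneity to turn a global question into a local one goes back to Murty and Kabadi [15].

### 5.2. Bounded horizon

We spread the variables evenly over the digits, in the manner of the reductions of [18].

**Theorem 1.** *Assume SETH, and fix $k\ge2$, $\varepsilon>0$ and $C\ge0$. For all large enough $H$, the following hold for benign one-example instances with $k$ features and horizon $H$.*

*(a) No algorithm finds an explanation on all of them in time $O(N^{(1-\varepsilon)dH}I^C)$.*

*(b) No algorithm finds an explanation on all the deterministic ones in time $O(n^{(1-\varepsilon)d\log_2H}I^C)$.*

*In particular, the same bounds apply to finding a local minimizer of Eq. (1).*

**Proof.** We may assume $\varepsilon<1$. For (a), put $E=H$ and $D=H-2$. For (b), put $E=\log_2H$ and $D=\lfloor\log_2((H-2)/d)\rfloor$. In both cases, $D\ge E-\log_2d-2$ for $H\ge4$.

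Let $\varphi$ have $v$ variables and any fixed clause width. After removing repeated clauses, $m$ is polynomial in $v$. Put $b=\lceil v/(dD)\rceil$ and $B=2^b$. Apply Section 5.1 to the register with $dD$ digits from Section 4.4. The resulting instance has horizon $H$.

Since $k$ and $H$ are fixed, $N\le B\operatorname{poly}(v)$ in case (a), and $n\le B\operatorname{poly}(v)$ in case (b). The input length and the construction time are at most $B^{C_0}\operatorname{poly}(v)$, where $C_0$ is an absolute constant.

Run the supposed algorithm, and stop it at its time bound. If it returns a vector $w$, compute an optimal deterministic policy of $R$ for $w$ and check whether its word satisfies $\varphi$. Backward induction does this in time quasi-linear in the bit length of $w$, times a polynomial in $I$. By Lemma 3, the check succeeds exactly when $\varphi$ is satisfiable.

For a constant $C_1$ independent of $H$ and of the clause width, the total time is at most

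$$B^{(1-\varepsilon)dE+C_1}\operatorname{poly}(v)\le 2^{\,v((1-\varepsilon)E+C_1)/D}\operatorname{poly}(v).$$

For large $H$, this is $O(2^{(1-\varepsilon/2)v})$ for every clause width, which contradicts SETH. □

Each additional step of lookahead thus adds $d$ to the exponent under stochastic dynamics. Under deterministic dynamics, the horizon must double to have the same effect.

### 5.3. Unbounded horizon

**Theorem 2.** *Consider benign one-example instances with two features and two actions.*

*(a) Unless P = NP, no polynomial-time algorithm finds an explanation on all of them.*

*(b) Under ETH, no algorithm finds an explanation on all the deterministic ones in time $n^{o(\log n)}I^{O(1)}$.*

**Proof.** A state with many actions can be replaced by a complete binary tree of choices, with the rewards on its last edges. This preserves all values and has polynomial cost.

Let $\varphi$ be a 3-CNF formula on $v$ variables. For (a), use Lemma 1 with $B=2$ and $D=v$. The instance has polynomial size. For (b), use Lemma 2 with $b=D=\lceil\sqrt v\rceil$ and $B=2^b$. Then $n$ and $I$ are $2^{O(\sqrt v)}$, so the stated running time is $2^{o(v)}$. In both cases we decide $\varphi$ as in the proof of Theorem 1. □

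### 5.4. Methods that only call a planner

A *planner-based* method learns about the instance only through queries. It submits a vector $w$, and receives $V_E(w)$, $V_l(w)$ and the feature expectation of one maximizer of each. The planner decides how ties are broken. The subgradient method of [4] is planner-based, whatever its step sizes and restarts.

**Theorem 3.** *Fix $k\ge2$ and $H\ge2d+2$. Suppose that a randomized planner-based method finds an explanation with probability at least $1/2$ on every benign one-example instance with $k$ features and horizon $H$. In the worst case it makes*

$$\Omega\big((N/\log N)^{d(H-2)}\big)$$

*queries. If it is only required to succeed on deterministic instances, it still makes*

$$\Omega\big((n/\log n)^{d\lfloor\log_2((H-2)/d)\rfloor}\big)$$

*queries.*

**Proof.** Choose $D$ as in Theorem 1, and let $B=2^b$ grow. Draw a word $x$ uniformly at random. Let $\varphi$ consist of the $dDb$ unit clauses that specify $x$, and use the same $\delta$ for all $x$. Then $N=O(B\log B)$ in the stochastic case, and $n=O(B\log B)$ in the deterministic case.

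For each $w$, fix an optimal deterministic policy $\pi(w)$ of $R$. If its word differs from $x$, then $U(w)=V_R(w)$, and

$$V_E(w)=w^T\nu_{\pi(w)},\qquad V_l(w)=1+\delta\|w\|_\infty+w^T\nu_{\pi(w)}.$$

The planner can return the feature expectations $\nu_{\pi(w)}$ and $\nu_{\pi(w)}+\sigma\delta e_i$, where $\sigma w_i=\|w\|_\infty$. These answers do not depend on $x$.

Fix the random bits of the method, and run it with these answers for $t$ queries. Its queries and its output determine at most $t+1$ words of policies $\pi(w)$. If $x$ is not among them, the true run is identical, and by Lemma 3(i) the output is not an explanation. The success probability is therefore at most $(t+1)/B^{dD}$. □

This theorem needs no complexity hypothesis. Each bootstrapped subgradient is cheap, but the number of subgradients required can be very large.

## 6. Matching algorithms

We list the linear pieces of $V_E$, and solve one convex problem for each. Listing pieces is a standard approach in parametric and multi-objective planning [12,17]. What we need is a count with the right exponent.

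### 6.1. Counting linear pieces

Let $f_1,\dots,f_m$ be convex piecewise affine functions on $\mathbb R^d$. At a point near which they are all affine, their *pattern* is the tuple of these affine functions. Let $\operatorname{pat}(f_1,\dots,f_m)$ be the number of patterns. The next lemma is a form of Weibel's inequality for Minkowski sums [21]; we include a short proof.

**Lemma 4.** *If $m\ge d$, then $\operatorname{pat}(f_1,\dots,f_m)\le\sum_{|J|=d}\operatorname{pat}\big((f_i)_{i\in J}\big)$.*

**Proof.** Choose one witness point for each pattern. For an affine piece $\phi$ of $f_i$, let $K_{i,\phi}$ be the convex hull of the witnesses near which $f_i=\phi$. This compact set lies in the interior of the convex region where $f_i=\phi$. For a fixed $i$, the sets $K_{i,\phi}$ are therefore disjoint.

Given a pattern $(\phi_1,\dots,\phi_m)$, let $p$ be the lexicographically smallest point of the nonempty set $\bigcap_iK_{i,\phi_i}$. The points lexicographically smaller than $p$ form a convex set that misses this intersection. By Helly's theorem, it already misses the intersection of $d$ of the sets $K_{i,\phi_i}$, indexed by some $J$.

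Hence $J$ and $(\phi_i)_{i\in J}$ determine $p$. By disjointness, $p$ determines the whole pattern. □

In particular, $m$ functions that are each a maximum of at most $A$ affine functions have at most $(mA)^d$ patterns. For $m<d$ this follows from the trivial bound $A^m$.

### 6.2. Global minimization

**Theorem 4.** *Let $k\ge2$. For any demonstration, a global minimizer of Eq. (1) can be computed in time $Z\,I^{O(k)}$, and $c$ takes at most $Z\,I^{O(k)}$ distinct values at its local minimizers, where:*

*(a) $Z=N^{dH}$ if the horizon is $H$;*

*(b) $Z=(4n)^{d\lceil\log_2H\rceil}$ if the horizon is $H$ and the dynamics and the expert are deterministic;*

*(c) $Z=(4n)^{d\lceil\log_2n\rceil}$ if the dynamics and the expert are deterministic, with no bound on the horizon.*

**Proof.** We may assume $H\le n$. Fix the expert's behavior on $\mathcal S^E$, so that $V_E=\sum_s\alpha(s)V(s)$, where $V$ is the optimal value function of the restricted MDP. Put $w=(\sigma,\theta)$ with $\theta\in\mathbb R^d$, and treat $\sigma=1$ and $\sigma=-1$ separately.

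In each case we give a polynomially long list of convex functions of $\theta$ that includes every $V(s)$. Each function is a maximum of polynomially many terms. Each term is an affine function plus a nonnegative combination of earlier functions.

The patterns of such a list can be enumerated one function at a time. The points with a given pattern of the earlier functions form an open polyhedron, on which all the terms of the next function are affine. After merging equal terms, linear programming decides which ones are strictly largest somewhere in this polyhedron. The total time is the final number of patterns times a polynomial in $I$.

*Case (a).* List the functions $V(s)$ in order of the maximum number of steps from $s$ to the terminal state. There are at most $H$ nonterminal levels. Given the pattern of the lower levels, each function in the next level is a maximum of at most $|\mathcal A|$ affine functions. By Lemma 4, each level multiplies the number of patterns by at most $N^d$.

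*Case (b).* Let $P_i(s,u)$ be the largest discounted reward of a walk of exactly $i$ steps from $s$ to $u$, when one exists. Following Gusfield [8], write, for $i\ge2$,

$$P_i(s,u)=\max_{s'}\Big(P_{\lceil i/2\rceil}(s,s')+\gamma^{\lceil i/2\rceil}P_{\lfloor i/2\rfloor}(s',u)\Big). \tag{6}$$

List these functions for $i\le H$. The value $V(s)$ is $P_H(s,u)$ with $u$ the terminal state.

Let $p_j$ be the largest number of patterns of any $d$ of these functions with $i\le2^j$, allowing repetitions. Clearly $p_0\le|\mathcal A|^d$. At a generic point, the pattern of $d$ such functions is determined by their $d$ maximizing midpoints in Eq. (6), together with the pattern of the $2d$ corresponding halves. A function with $i=1$ is left unsplit. Lemma 4 gives

$$p_j\le n^d\binom{2d}{d}p_{j-1}\le(4n)^dp_{j-1}.$$

Applying Lemma 4 once more, the whole list has at most $(n^2H|\mathcal A|)^d(4n)^{d\lceil\log_2H\rceil}$ patterns.

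*Case (c).* List the $P_i(s,u)$ for $i\le n$, and put $P_0(s,s)=0$. An optimal stationary policy follows a path and then repeats a cycle, so

$$V(s)=\max_{u,\ 0\le i<n,\ 1\le j\le n}\Big(P_i(s,u)+\frac{\gamma^i}{1-\gamma^j}P_j(u,u)\Big).$$

Appending these $n$ functions multiplies the count of case (b) by at most $n^{4d}$.

*Minimization.* The function $V_E$ is positively homogeneous, and each of its full-dimensional linear regions meets one of the two hyperplanes $\sigma=\pm1$. The patterns therefore give a set $\mathcal N\subseteq F\mathcal G_E$ of at most $Z\,I^{O(k)}$ vectors with $V_E(w)=\max_{\nu\in\mathcal N}w^T\nu$. Consequently,

$$c=\min_{\nu\in\mathcal N}c_\nu,\qquad c_\nu(w)=\big(V_l(w)-w^T\nu\big)^q+\frac\lambda2\|w\|_2^2.$$

Each $c_\nu$ is convex, because $V_l(w)-w^T\nu$ is convex and nonnegative. Expressing $V_l$ through Bellman inequalities makes its minimization a linear or convex quadratic program, which can be solved exactly in polynomial time [10]. The best of these solutions minimizes $c$.

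Finally, let $w$ be a local minimizer of $c$, and choose $\nu$ with $c_\nu(w)=c(w)$. Since $c_\nu\ge c$, the point $w$ is a local, hence global, minimizer of $c_\nu$. Each $\nu$ thus accounts for at most one local minimum value. □

For fixed $k$ and a bounded horizon, this replaces the exponential count in Theorem 4 of [4] by a polynomial. For fixed $k$ in the deterministic case, it gives a quasi-polynomial count.

## 7. Discussion

Two features are the smallest number for which these lower bounds can hold. With one feature, $V_E$ has at most two linear pieces, and the last step of Theorem 4 takes polynomial time. With two features, Theorems 2 and 4 place the deterministic problem strictly between polynomial time and NP-hardness, assuming ETH.

The deterministic lower bounds need a demonstration that stops before the episode ends. If every possible initial state is demonstrated all the way to the terminal state, then $V_E$ is linear and the loss is convex.

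The stochastic lower bounds do not need short demonstrations. Let each action at $s_0$ lead, with probability $1-\eta$, to a new absorbing state with zero features, and divide all other features by $\eta$. With probability at least $1-M\eta$, a sample of $M$ complete trajectories then visits only $s_0$ and the new state. The difference $V_l-V_E$ changes only by an additive constant. For a satisfiable formula, the proof of Lemma 3 still shows that every local minimizer is an explanation.

Our results are worst-case statements, and the registers use numbers of very different magnitudes. They do not contradict the good experimental behavior reported in [4]. They concern the recovery of reward weights, and do not show that it is hard to find a policy whose value is close to the expert's. They also do not cover stationary points that are neither local minima nor explanations.

## 8. Conclusion and future work

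Bootstrapped MMP avoids estimating feature expectations by optimizing over all completions of the expert's policy. We have measured the worst-case cost of this choice. For a fixed $k\ge2$ and large horizons, and assuming SETH, the optimal exponent is asymptotically $(k-1)H$ under stochastic dynamics and $(k-1)\log_2H$ in the deterministic case. The lower bounds hold with one example, an optimal expert, and a loss that has no spurious local minima when $\lambda=0$.

Two questions remain. For deterministic dynamics without a horizon bound, we have not determined the constant in the exponent $\Theta(\log n)$. It would also be useful to know whether similar bounds hold for the fixed local dynamics of gridworlds and racetracks.

## References

[1] P. Abbeel, A. Ng, Apprenticeship learning via inverse reinforcement learning, ICML, 2004.

[2] K. Ashutosh, S. Consul, B. Dedhia, P. Khirwadkar, S. Shah, S. Kalyanakrishnan, Lower bounds for policy iteration on multi-action MDPs, arXiv:2009.07842, 2020.

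[3] F. Barth, S. Funke, C. Proissl, An upper bound on the number of extreme shortest paths in arbitrary dimensions, ESA, 2022.

[4] A. Boularias, B. Chaib-draa, Apprenticeship learning with few examples, Neurocomputing 104 (2013) 83–96.

[5] P. Carstensen, The Complexity of Some Problems in Parametric Linear and Combinatorial Programming, Ph.D. Thesis, University of Michigan, 1983.

[6] Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, ACM Trans. Algorithms 15 (2018).

[7] K. Gajjar, J. Radhakrishnan, Parametric shortest paths in planar graphs, FOCS, 2019.

[8] D. Gusfield, Sensitivity Analysis for Combinatorial Optimization, Ph.D. Thesis, University of California, Berkeley, 1980.

[9] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, J. Comput. Syst. Sci. 62 (2001) 367–375.

[10] M. Kozlov, S. Tarasov, L. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980) 223–228.

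[11] E. Ley, M. Merkert, Solution methods for partial inverse combinatorial optimization problems in which weights can only be increased, J. Global Optim., 2025.

[12] Y. Li, P. Ju, N. Shroff, How to find the exact Pareto front for multi-objective MDPs?, arXiv:2410.15557, 2024.

[13] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio, On the number of linear regions of deep neural networks, NIPS, 2014.

[14] K. Mulmuley, P. Shah, A lower bound for the shortest path problem, J. Comput. Syst. Sci. 63 (2001) 253–267.

[15] K. Murty, S. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Math. Program. 39 (1987) 117–129.

[16] A. Ng, S. Russell, Algorithms for inverse reinforcement learning, ICML, 2000.

[17] E. Nikolova, J. Kelner, M. Brand, M. Mitzenmacher, Stochastic shortest paths via quasi-convex maximization, ESA, 2006.

[18] M. Pătraşcu, R. Williams, On the possibility of faster SAT algorithms, SODA, 2010.

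[19] N. Ratliff, J. Bagnell, M. Zinkevich, Maximum margin planning, ICML, 2006.

[20] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[21] C. Weibel, Maximal f-vectors of Minkowski sums of large numbers of polytopes, Discrete Comput. Geom. 47 (2012) 519–537.
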